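# A short proof of the anytime many-armed bandit bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud, Gelly and Sebag gave an anytime strategy for denumerably many Bernoulli arms with expected failure rate $\tilde O(N^{-1/4}/C)$, where $C$ measures the abundance of nearly optimal arms. We prove this theorem, without the logarithms, for the greedy strategy on a growing set of arms. The proof bounds the reward collected on each sample path by the lowest values that the empirical averages ever take. It needs no concentration inequality, no union bound and no division of time into epochs. The same argument gives their $O(N^{-1/2})$ bound for uniformly distributed arms.

## 1 Introduction

In a many-armed bandit, the player has more arms than there is time to test. A strategy is *anytime* if it does not use the number $N$ of time steps. Teytaud *et al.* (2007) studied anytime strategies when the reward probabilities are drawn independently from a common distribution. In their *easy* setting this distribution is uniform on $[0,1]$. Their main theorem concerns the *difficult* setting, where the distribution is unknown and only its mass near the optimum is bounded from below.

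Their proof reserves time steps for sampling the active arms in turn. It shows that all the estimates become accurate simultaneously, and then sums the estimation errors over epochs of increasing length.

Our proof never shows that an estimate is accurate. An empirical average is a record of rewards already received: if an arm has average at least $q$ after $n$ plays, then it has paid at least $nq$, whatever its true mean. We apply this remark once to each arm, at the last time the greedy rule selects it. This accounts for all the greedy plays, at every horizon. What remains is an elementary inequality about a single coin.

Section 2 fixes the notation and reviews earlier work. Section 3 gives the strategy and the complete proofs. Section 4 discusses the dependence on $C$. The appendix contains a lower bound used only in that discussion.

## 2 State of the art

### 2.1 Denumerable-armed bandits

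The reward probabilities $p_1,p_2,\dots$ are i.i.d. in $[0,1]$. Given these, the variables $X_{i,n}$ are independent Bernoulli$(p_i)$, and the $n$-th play of arm $i$ returns $X_{i,n}$. The supremum $p_*=\sup_i p_i$ is almost surely a constant. If $R_N$ is the total reward after $N$ steps, the *expected failure rate* is

$$\rho_N=p_*-\frac1N\,\mathbb E R_N .$$

As in the proof of Teytaud *et al.* (2007), failures are thus counted in excess of the unavoidable rate $1-p_*$. We write $x^+=\max(x,0)$.

Berry *et al.* (1997) obtained the rate $N^{-1/2}$ in the easy setting with known horizon. Bonald & Proutière (2013) found the optimal constant and also treated unknown horizons. Wang *et al.* (2008) allowed $p_*$ to be unknown, under two-sided bounds on the mass near $p_*$. Their UCB-AIR algorithm, like that of Teytaud *et al.*, admits new arms at a polynomial rate. We borrow this device.

### 2.2 Reductions to finitely many arms

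The shortest earlier route we know to the difficult case is to draw a finite set of arms, run a finite-armed algorithm on it, and restart on a doubling schedule. Roy Chaudhuri & Kalyanakrishnan (2018) do this with the MOSS algorithm of Audibert & Bubeck (2009); see also Zhu & Nowak (2020). Abraham *et al.* (2026) avoid the restarts by analysing a MOSS index on a growing set.

Suitably tuned, the reduction already improves the exponent $1/4$ to $1/3$, so we do not claim that exponent as new. However, it leaves most of the work to the finite-armed regret theorem. Replacing MOSS with UCB1 or explore-then-commit still requires deviation bounds for all the sampled arms.

### 2.3 Greedy strategies

The closest work is that of Bayati *et al.* (2020), who analyse the greedy rule on a fixed sample of arms, with known horizon and a two-sided regularity assumption near $1$. We take from them the idea that greedy play is protected by an arm whose average never drops below a threshold. They estimate the probability of this event through Lundberg's inequality, and separately bound the cost of playing poor arms. Jedor *et al.* (2021) and Overman & Bayati (2026) extend their analysis. Minima of an arm's score also appear in Zhou *et al.* (2026), and much earlier in Weber's (1992) proof of the Gittins index theorem.

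Our simplification is the pathwise inequality in Step 1 below. It removes both the analysis of poor arms and the need to know the horizon. Step 2 is a case of the maximal ergodic inequality, which we prove by the argument of Garsia (1965).

## 3 An anytime greedy strategy

Fix $\alpha\in[\frac12,\frac23]$ and put $k_t=\lceil t^\alpha\rceil$. Then $k_0=0$ and $k_t-k_{t-1}\in\{0,1\}$. The following strategy uses none of $N$, $C$ and $p_*$.

> **GREEDY($\alpha$).** At each time $t=1,2,\dots$:
>
> - If $k_t>k_{t-1}$, play the new arm $k_t$.
> - Otherwise, play an arm with the highest empirical average among $1,\dots,k_t$, breaking ties arbitrarily. Call such a time *greedy*.

### 3.1 The easy setting

**Theorem 1: easy setting.** *If the $p_i$ are uniform on $[0,1]$, then* GREEDY$(\frac12)$ *has $\rho_N\le 6/\sqrt N$ for all $N\ge1$.*

This is a by-product of the next proof, and is derived immediately after it.

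### 3.2 The difficult setting

**Theorem 2: difficult setting.** *Suppose that, for some $C>0$,*

$$P(p_1>p_*-\epsilon)\ge\min(1,C\epsilon)\qquad\text{for all }0<\epsilon<1. \tag{1}$$

*Then, for all $N\ge 1$,* GREEDY$(\alpha)$ *satisfies*

$$\rho_N\le 8N^{\alpha-1}+\frac{2}{\sqrt{CN^{\alpha}}}. \tag{2}$$

*In particular,* GREEDY$(\frac58)$ *has $\rho_N\le 10\,N^{-1/4}/C$ for all $N\ge C^8$.*

The last assertion gives Theorem 2 of Teytaud *et al.* (2007), with a universal constant and no logarithm. It covers every $N$ when $C\le1$. For large $C$, Section 4 shows that no strategy can lower the exponent in the starting time $C^8$.

**Proof.** Define the *floor* of arm $i$, and the best floor available at time $t$, by

$$L_i=\inf_{n\ge1}\frac{X_{i,1}+\dots+X_{i,n}}{n},\qquad M_t=\max_{i\le k_t}L_i .$$

The floors are i.i.d. in $[0,1]$, and $M_t$ is nondecreasing in $t$.

**Step 1: greedy play earns the best floor.** An arm's average is never below its floor. Hence the arm selected at a greedy time $t$ has average at least $M_t$.

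Suppose that, up to time $N$, a given arm is selected at the greedy times $t_1<\dots<t_n$. Just before $t_n$ it has been played exactly $n$ times, counting its play as a new arm. It has therefore already paid at least

$$nM_{t_n}\ge M_{t_1}+\dots+M_{t_n}.$$

Sum over the arms. All but $k_N$ of the times $t\le N$ are greedy, and $M_t\le1$, so

$$R_N\ge\sum_{t=1}^N M_t-k_N . \tag{3}$$

**Step 2: a good arm has a chance of a high floor.** We show that, for $0\le q<1$,

$$(1-q)\,P(L_1\ge q)\ge \mathbb E(p_1-q)^+ . \tag{4}$$

Condition on $p_1=p$. Put $S_n=\sum_{m\le n}(X_{1,m}-q)$ and $Z_n=\min(S_1,\dots,S_n)$. Let $Z_n'$ be defined like $Z_n$, but from $X_{1,2},X_{1,3},\dots$, so that it has the same law. Then

$$Z_n\ge Z_{n+1}=S_1+\min(0,Z_n').$$

Taking expectations gives $\mathbb EZ_n^+\ge p-q$. Since $Z_n\le S_1\le 1-q$, it follows that $(1-q)P(Z_n>0)\ge(p-q)^+$. The events $\{Z_n>0\}$ decrease, and $L_1\ge q$ on their intersection. Letting $n\to\infty$ and averaging over $p$ proves (4).

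**Step 3: the best floor approaches $p_*$.** For $0<\epsilon<p_*$, inequalities (4) and (1) give

$$P(L_1\ge p_*-\epsilon)\ge\mathbb E(p_1-p_*+\epsilon)^+=\int_0^\epsilon P(p_1>p_*-x)\,dx\ge\tfrac12\min(\epsilon,C\epsilon^2),$$

because the integrand is at least $(x/\epsilon)\min(1,C\epsilon)$. By independence of the floors and $1-u\le e^{-u}$,

$$
\begin{aligned}
\mathbb E(p_*-M_t)&\le\int_0^{p_*}P(L_1<p_*-\epsilon)^{k_t}\,d\epsilon\\
&\le\int_0^\infty\big(e^{-k_t\epsilon/2}+e^{-Ck_t\epsilon^2/2}\big)\,d\epsilon=\frac2{k_t}+\sqrt{\frac{\pi}{2Ck_t}} .
\end{aligned}
$$

Insert this into (3). Using $t^\alpha\le k_t\le2t^\alpha$, and $\sum_{t\le N}t^{-b}\le N^{1-b}/(1-b)$ for $b=\alpha$ and $b=\alpha/2$, we get

$$\rho_N\le 2N^{\alpha-1}+6N^{-\alpha}+\frac32\sqrt{\frac{\pi}{2CN^\alpha}} .$$

This implies (2), since $\alpha\ge\frac12$. Finally, if $\alpha=\frac58$ and $N\ge C^8$, the right side of (2) is

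$$N^{-1/4}\big(8N^{-1/8}+2C^{-1/2}N^{-1/16}\big)\le 10\,N^{-1/4}/C. \qquad\square$$

**Proof of Theorem 1.** For the uniform distribution, (4) reads $P(L_1\ge1-\epsilon)\ge\epsilon/2$. Hence $\mathbb E(1-M_t)\le\int_0^1e^{-k_t\epsilon/2}\,d\epsilon\le2/\sqrt t$, and (3) gives $\rho_N\le 2/\sqrt N+4/\sqrt N$. $\square$

## 4 Discussion

The original theorem is stated in asymptotic notation, with constants independent of the distribution. It cannot be read as an inequality valid for all pairs $(N,C)$. Indeed, the appendix shows that for all $C\ge1$ and $N\ge1$, some distribution satisfying (1) forces every strategy to have

$$\rho_N\ge\frac18\min\big(C^{-1},(CN)^{-1/3}\big)=\frac{N^{-1/4}}{8C}\,\min\big(N^{1/4},(C^8/N)^{1/12}\big). \tag{5}$$

If $C=N^\gamma$ with $\gamma>1/8$, the last minimum is a positive power of $N$, which no logarithm absorbs. Up to logarithmic factors, $N\ge C^8$ is therefore the whole range in which the bound $\tilde O(N^{-1/4}/C)$ can hold uniformly. GREEDY$(\frac58)$ covers this range without knowing $C$. For $N<C^8$ it still has $\rho_N\le10N^{-1/4}$, because (1) then holds with $1$ in place of $C$.

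For fixed $C$ the better choice is $\alpha=\frac23$, for which (2) gives

$$\rho_N\le\big(8+2/\sqrt C\big)N^{-1/3}\qquad\text{for all }N\ge1 .$$

By (5), this exponent is optimal under assumption (1).

## 5 Conclusion

Both theorems of Teytaud *et al.* (2007) follow from inequalities (3) and (4), for one greedy rule. Only the pace at which arms are admitted changes:

- $\alpha=\frac12$ gives $O(N^{-1/2})$ in the easy setting.
- $\alpha=\frac58$ gives $O(N^{-1/4}/C)$ in the difficult setting.
- $\alpha=\frac23$ gives the optimal order $N^{-1/3}$ in the difficult setting for fixed $C$.

The proofs in Section 3 apply unchanged to rewards with values in $[0,1]$.

## Appendix

We prove the lower bound (5), on which Theorems 1 and 2 do not depend. The argument is a standard change of measure, on a two-type population of the kind studied by de Heide *et al.* (2021).

Put $\Delta=\frac14\min(C^{-1},(CN)^{-1/3})$ and $\theta=C\Delta$, so that $\Delta\le\theta\le\frac14$ and $CN\Delta^3\le\frac1{64}$. Let each arm be *good*, with $p_i=\frac12$, with probability $\theta$. Otherwise let it be *bad*, with $p_i=\frac12-\Delta$. This distribution satisfies (1).

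By conditioning on its internal randomness, we may assume the strategy deterministic. The number $T_i$ of plays of arm $i$ is then a function of the reward sequence $h\in\{0,1\}^N$. Fix the types of all the other arms, and let $P$ and $Q$ be the laws of $h$ when arm $i$ is bad and good respectively.

The squared Hellinger distance is at most the relative entropy, so the chain rule gives

$$\sum_h\big(\sqrt{Q(h)}-\sqrt{P(h)}\big)^2\le \mathrm{KL}(P\|Q)=\mathrm{kl}\big(\tfrac12-\Delta,\tfrac12\big)\,\mathbb E_PT_i\le4\Delta^2\,\mathbb E_PT_i ,$$

where $\mathrm{kl}$ is the relative entropy between Bernoulli laws. Since $Q\le2P+2(\sqrt Q-\sqrt P)^2$ pointwise and $0\le T_i\le N$,

$$\mathbb E_QT_i\le(2+8N\Delta^2)\,\mathbb E_PT_i .$$

Average over the other arms' types and sum over $i$. The expected numbers $G$ and $B$ of plays of good and bad arms then satisfy

$$G\le\frac{\theta\,(2+8N\Delta^2)}{1-\theta}\,B\le\frac43\Big(\frac12+\frac18\Big)B\le B .$$

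As $G+B=N$, we conclude that $\rho_N=\Delta B/N\ge\Delta/2$, which is (5). $\square$
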